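# Invariance and an Exact Characterization of Reflective Bayesian Play in Unknown Computable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflective oracles give Bayesian players a hypothesis class that contains the players themselves. We determine what such players can do in an unknown game, and show that up to finite experience the answer does not depend on their priors. We assume geometric discounting and expected rewards bounded away from the ends of the reward range.

Our first result is an invariance theorem. Given two Bayes-optimal agents with dominant priors, a finite history turns the first into the second: with probability arbitrarily close to one, they then choose exactly the same mixed action in every round forever. One sequence of histories serves all environments.

Our second result is a necessary and sufficient condition for a strategy profile to be reproducible in this way in a computable game. When rewards are noisy, the condition is that the advantages of the actions played are square-summable. Every almost-sure property of Bayesian play that survives earlier experience follows from this condition. Both results also hold for self-predictive agents, which do not plan.

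Finally, players who explore at a constant rate in a repeated game with full-support signals need no preparation. They approach equilibrium, reach every computable equilibrium of the perturbed game exactly with positive probability, and have the same shift-invariant null events under all dominant priors.

## 1 Introduction

Wyeth, Hutter, Leike and Taylor [WHLT25], following [FTC15, LTF16], use a reflective oracle to construct a class of strategies that contains its own Bayes-optimal responses. They prove convergence to approximate Nash equilibrium for Bayesian players in known repeated games, and for Thompson sampling in unknown games. They also construct a consistent self-predictive agent. This leaves open what exactly Bayes-optimal and self-predictive players do in an unknown game.

The question may seem to have no general answer. Each player has a prior and a rule for breaking ties, and both are arbitrary. Leike and Hutter [LH15] showed that the effect of a prior on an agent can last forever, in contrast to its effect on a predictor. We show that in the reflective class there is an answer all the same:

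> *The choice of prior and tie-breaking rule amounts to a finite amount of experience. In a game with noisy rewards, the profiles that such experience can produce are exactly those whose realized advantages are square-summable.*

**Solution overview.** We start from a remark in [WHLT25, §8]: the oracle has enough influence on a Bayesian mixture to make two action values exactly equal. We show that every dominant prior is forced to produce such ties at suitable histories, and that the resulting randomization can be prescribed.

A reflective hypothesis can inspect the beliefs and decisions of the agent who entertains it. In Section 4 we show that some finite history gives such a hypothesis almost all of the posterior (Theorem 9). In Section 5 we build a hypothesis that uses this weight to control the agent's action values and tie-breaking forever (Theorem 11). Section 6 identifies the strategies for which this control is compatible with the true environment. Section 7 proves the main theorems, and Section 8 treats exploring players.

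**Contributions.** We prove an invariance theorem for reflective agents (Theorem 6). We characterize the profiles they can play (Theorem 7) and their almost-sure properties (Theorem 8). For exploring players we obtain a converse to convergence to equilibrium (Theorem 18). All of these results hold for every dominant prior and every reflective-oracle computable way of breaking ties.

## 2 Mathematical Preliminaries

**Notation.** The action set $\mathcal A$ and percept set $\mathcal E$ are finite, with $|\mathcal A|\ge2$. Each percept carries a rational reward $r(e)\in[0,1]$. There are percepts $e^+$ and $e^-$ with rewards $1$ and $0$. A *history* is a string $g\in(\mathcal A\times\mathcal E)^*$, its number of rounds is $|g|$, and $\emptyset$ is the empty history.

A *play* is an infinite sequence $a_1e_1a_2e_2\ldots$, and $g_{<t}$ denotes its first $t-1$ rounds. A subscript $t$ on a function of $(g,a)$ means evaluation at $(g_{<t},a_t)$. We write $[\![\cdot]\!]$ for an indicator and $\operatorname{clip}_J$ for projection onto an interval $J$.

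A *flow* is a function $F\ge0$ on histories with $\sum_eF(gae)=F(g)$ for all $g,a$. An *environment* is a flow $\nu$ with $\nu(\emptyset)=1$. Thus $\nu(g)$ is the probability of the percepts in $g$ given its actions. A *strategy* $\pi$ specifies action probabilities $\pi(a|g)$, and $\pi(g)$ is their product along $g$. The law of play is $\nu^\pi(g)=\nu(g)\pi(g)$. Continuations after a history $h$ are
$$\nu_h(g)=\nu(hg)/\nu(h),\qquad \pi_h(a|g)=\pi(a|hg).$$

Fix a rational discount $\gamma\in(0,1)$. The value function is the unique bounded solution of
$$V^\pi_\nu(g)=\sum_a\pi(a|g)V^\pi_\nu(ga),\qquad V^\pi_\nu(ga)=\sum_e\nu(e|ga)\big[(1-\gamma)r(e)+\gamma V^\pi_\nu(gae)\big].\tag{1}$$
The *advantage* of an action is $\operatorname{Adv}(ga)=V^\pi_\nu(ga)-V^\pi_\nu(g)$. A strategy is *greedy* for $V$ if at every $g$ it is supported on $\arg\max_aV(ga)$.

**Reflective oracles.** Fix a typed reflective oracle $O$ as in [WHLT25]. It answers whether a given probabilistic machine with access to $O$ outputs a given symbol with probability above a rational threshold. At equality it may randomize. If the machine can fail to halt, $O$ answers according to a completion of its output distribution.

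A real function is *$O$-estimable* if an oracle machine almost surely approximates it to any requested precision. We use two facts [WHLT25, Thms. 8 and 9]:

- The completed output probabilities of an oracle machine are $O$-estimable.
- Every $O$-estimable distribution on a finite set can be sampled by an oracle machine.

Both translations are effective on programs.

Let $\mathcal P$ and $\mathcal M$ be the classes of strategies and environments with $O$-estimable conditionals. They are called $\mathcal P^O_{\rm refl}$ and $\mathcal M^O_{\rm refl}$ in [WHLT25]. An environment belongs to $\mathcal M$ as soon as $\nu(g)$ is $O$-estimable: sample from $\nu(gae)/\nu(g)$, and let $O$ complete the conditionals where $\nu(g)=0$. For $\pi\in\mathcal P$ and $\nu\in\mathcal M$, the function $V^\pi_\nu$ is $O$-estimable.

An environment $\xi\in\mathcal M$ is *dominant* if for each $\nu\in\mathcal M$ there is $w>0$ with $\xi\ge w\nu$. Dominant strategies are defined in the same way. Dominant elements exist and have full support.

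The next lemma is the tie-breaking device of [FTC15] and [WHLT25, Thm. 18].

**Lemma 1 (selection).** *Let $f(x,j)$ be $O$-estimable, with $j$ in a finite set. There is an $O$-estimable distribution $p(\cdot|x)$ supported on $\arg\max_jf(x,j)$. A program for $p$ can be computed from a program for $f$.*

*Proof.* To compare $j$ and $k$, take a machine that outputs a fixed symbol with probability $\frac12+\frac12\operatorname{clip}_{[-1,1]}(f(x,j)-f(x,k))$, and query $O$ about it at threshold $\frac12$. The answer identifies the larger value unless there is a tie. Successive comparisons give a machine that always outputs a maximizer. Let $p$ be its output distribution. ∎

In particular, every $O$-estimable $d$ has an $O$-estimable *sign* $u\in[-1,1]$, with $u=1$ when $d>0$ and $u=-1$ when $d<0$.

**Multi-player games.** A computable $n$-player game $\sigma$ gives estimable probabilities for the next joint percept, conditional on the joint history and joint action. Each player sees only her own actions and percepts. A profile $s\in\mathcal P^n$ induces a law $\sigma^s$ on joint plays.

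Summing over the other players' histories gives player $i$'s *subjective environment* $\sigma^s_i$. It belongs to $\mathcal M$ and does not depend on $s_i$ [WHLT25, §5 and Thm. 25]. The marginal law of her play is $(\sigma^s_i)^{s_i}$. Her advantages $\operatorname{Adv}_{i,t}$ are those of $s_i$ in $\sigma^s_i$.

## 3 The Invariance Problem

**Problem statement.** We compare agents that use the same oracle and discount, but may differ in all other respects.

**Definition 2 (agents).** An *agent* consists of a dominant $\xi\in\mathcal M$, a self-model $\zeta\in\mathcal P$, and a strategy $\beta\in\mathcal P$ that is greedy for $V^\zeta_\xi$. We consider three kinds.

- A *planner* has $\zeta=\beta$. Equivalently, $\beta$ is Bayes-optimal for $\xi$ at every history.
- A *self-predictor* has a dominant $\zeta$.
- A *$\tau$-explorer*, for rational $\tau\in(0,1)$, plays $\tilde\beta=(1-\tau)\beta+\tau\cdot\text{uniform}$ and has $\zeta=\tilde\beta$.

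Planners and self-predictors play $\beta$. We call them *universal agents* and name them by $\beta$.

Planners are reflective versions of AIXI, and self-predictors are reflective versions of Self-AIXI. Both exist [WHLT25, Thms. 18 and 31].

A *prompt* is a history $h$ that an agent has experienced before the interaction of interest begins. The prompted agent $(\xi_h,\zeta_h,\beta_h)$ is an agent of the same kind. Indeed, $\xi$ dominates the environment that emits the percepts of $h$ and then starts any given $\nu\in\mathcal M$, so $\xi_h$ is dominant. The same argument applies to a dominant $\zeta$.

**Definition 3 (interior and noisy).** An environment $\mu$ is *interior* if for some $\kappa>0$ the expected next reward lies in $[\kappa,1-\kappa]$, for every action and every history with $\mu(g)>0$. It is *noisy* if in all these cases the rewards $0$ and $1$ each have probability at least $\kappa$. A game has one of these properties if it holds for each player, given every joint history and joint action. We take $\kappa$ rational.

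Noisy implies interior, and both properties pass to subjective environments. Any game becomes interior after an affine change of payoffs. It becomes noisy if those payoffs are then paid as probabilities of receiving reward $1$.

Let $\operatorname{Ag}(\pi,s)$ be the set of plays on which $\pi(\cdot|g_{<t})=s(\cdot|g_{<t})$ for every $t$. For profiles, we require this of every player. The two laws of play coincide on this set: for all measurable $E$,
$$\mu^\pi(E\cap\operatorname{Ag})=\mu^s(E\cap\operatorname{Ag}),\qquad \sigma^\pi(E\cap\operatorname{Ag})=\sigma^s(E\cap\operatorname{Ag}).\tag{2}$$

**Definition 4 (reproduction).** A profile $\beta$ of universal agents *reproduces* $s\in\mathcal P^n$ in $\sigma$ if for every $\varepsilon>0$ there are prompts $h=(h_1,\ldots,h_n)$ with $\sigma^s(\operatorname{Ag}(\beta_h,s))\ge1-\varepsilon$.

By (2), the laws of the entire infinite play are then within $\varepsilon$ in total variation.

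**Definition 5 (fit).** A *value estimate* is an $O$-estimable function $W$ from histories to $(0,1)$. Given $\mu\in\mathcal M$ and $(g,a)$, its temporal-difference error is
$$z(e)=(1-\gamma)r(e)+\gamma W(gae)-W(g).$$
The *bias*, *second moment* and *cost* of this error are
$$b=\sum_e\mu(e|ga)z(e),\qquad v=\sum_e\mu(e|ga)z(e)^2,\qquad c=\frac{b^2}{v+|b|},\tag{3}$$
with $c=0$ if $v=0$. We say that $W$ *fits* a play if $W(g_{<t})$ is bounded away from $0$ and $1$ and $\sum_tc_t<\infty$. The set of such plays is $\operatorname{Fit}_\mu(W)$.

This definition involves no prior. Since $|z|\le1$, we have $b^2/2\le c\le|b|$.

**History of the problem.** Necessary conditions on Bayesian play are well known. Rational learning leads to subjective equilibrium [KL93, KL95], and a Bayesian agent learns the value of its own strategy [Hut05]. Meulemans et al. [MNW+25] extend convergence to embedded agents. Asymptotic optimality fails in general [Ors10].

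Results in the other direction construct beliefs to suit a desired behavior. Examples are the locally stable learning rules of [FK93] and the dogmatic and indifference priors of [LH15]. The indifference prior requires a finite lifetime. Here the prior and tie-breaking rule are given to us, and the horizon is infinite.

Emulation between universal machines is studied in [Mül10], and prompts for the ordinary Solomonoff predictor over finite horizons in [Pro26]. Kusum [Kus26] uses reflective hypotheses that read the predictor's forecasts to prove calibration. Our hypotheses read the agent's decisions as well.

**Main results.** We can now state the theorems proved in Section 7.

**Theorem 6 (invariance).** *For any universal agents $\beta$ and $\beta'$ there are prompts $h_1,h_2,\ldots$ such that, for every interior $\mu\in\mathcal M$,*
$$\mu^{\beta'}\big(\operatorname{Ag}(\beta_{h_k},\beta')\big)\longrightarrow1\qquad(k\to\infty).$$

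**Theorem 7 (characterization).** *Let $\sigma$ be a computable interior game, $\beta$ a profile of universal agents, and $s\in\mathcal P^n$. The following are equivalent.*

*(a) $\beta$ reproduces $s$.*

*(b) For each player $i$ and each $\varepsilon>0$, some value estimate fits her play in $\sigma^s_i$ with $\sigma^s$-probability at least $1-\varepsilon$.*

*If $\sigma$ is noisy, they are also equivalent to:*

*(c) For each player $i$, $\ \sum_t\operatorname{Adv}_{i,t}^2<\infty$ holds $\sigma^s$-almost surely.*

Call a measurable set $E$ of joint plays a *law* of $\beta$ if $\sigma^{\beta_h}(E)=1$ for all prompts $h$.

**Theorem 8 (all laws of Bayesian play).** *In a computable interior game, all profiles of universal agents have the same laws. If the game is noisy, $E$ is a law if and only if, for every $s\in\mathcal P^n$, it contains $\sigma^s$-almost every play on which all players' advantages under $s$ are square-summable.*

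**Example.** Consider repeated matching pennies with rewards in $\{0,1\}$. The winner receives $1$ with probability $3/4$, and the loser with probability $1/4$. Let both players choose heads in round $t$ with probability $\frac12+p_t$, where $p_t$ is computable and $|p_t|\le\frac14$. Each realized advantage has absolute value between $(1-\gamma)|p_t|/4$ and $(1-\gamma)|p_t|$. If $\sum_tp_t^2<\infty$, every pair of universal agents reproduces this profile. Otherwise no pair does.

## 4 Prompting a Dominant Environment

We first show that a finite history can concentrate the posterior on a hypothesis that starts afresh when that history ends. The hypothesis may depend on the history.

**Theorem 9 (prompting).** *For $i=1,\ldots,n$, let $\xi^i\in\mathcal M$ be dominant, and let $\nu^{i,h}$ be environments with $\nu^{i,h}(g)$ $O$-estimable in $(h,g)$. For every rational $\theta\in(0,1)$ there are histories $h_1,\ldots,h_n$ of equal length such that*
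$$\xi^i_{h_i}(g)\ge\theta\,\nu^{i,h_i}(g)\qquad\text{for all $i$ and $g$.}$$

The proof has the form of a locking-sequence argument [BB75]. If every history fails, repeatedly restarting the hypothesis should contradict dominance. The difficulty is that the oracle locates failures only by a randomized search, and random restart times could cost more likelihood than the restarts gain. We therefore round all restart times with one common random shift, a device in the spirit of [SZ99].

*Proof.* Suppose the claim is false, and put
$$\Phi(t,\ell)=\min_i\ \max_{|h|=t}\ \min_{|g|=\ell}\ \big(\xi^i_h(g)-\theta\nu^{i,h}(g)\big).$$
If the expression in parentheses is negative at $g$, it is negative at some one-round extension of $g$. For each $t$, some $i$ fails at all of the finitely many $h$ of length $t$. Hence there is $\ell(t)\ge1$ such that $\Phi(t,\ell)<0$ exactly when $\ell\ge\ell(t)$. Define
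$$F(t)=\frac{\sum_\ell \ell\,2^{-\ell}\max(0,-\Phi(t,\ell))}{\sum_\ell 2^{-\ell}\max(0,-\Phi(t,\ell))}.$$
Both series converge at a known rate and the denominator is positive. So $F$ is $O$-estimable, and $F(t)\ge\ell(t)$.

Define an $O$-estimable sequence by $x_0=0$ and
$$x_{j+1}=x_j+1+\sum_{t\ge0}F(t)\operatorname{clip}_{[0,1]}(x_j+2-t).$$
For $u\in[0,1)$ let $t_j=\lfloor x_j+u\rfloor$. Then $t_0=0$ and $t_j\le x_j+1$, so
$$t_{j+1}-t_j>x_{j+1}-x_j-1\ge F(t_j)\ge\ell(t_j).$$

Let $\rho^{i,u}$ be the environment that, after each history $h$ of length $t_j$, runs $\nu^{i,h}$ afresh for the next $t_{j+1}-t_j$ rounds. Put $\rho^i=\int_0^1\rho^{i,u}\,du$. The value $\rho^{i,u}(g)$ depends on $u$ only through $(t_1,\ldots,t_{|g|})$. Each such vector arises on an interval of $u$ whose length is a computable continuous function of the $x_j$, and we can bound the vectors that occur. Thus $\rho^i\in\mathcal M$. Choose $w>0$ with $\xi^i\ge w\rho^i$ for all $i$.

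Fix $k$. Each $t_j$ jumps at most once as $u$ increases, so $(t_1,\ldots,t_k)$ takes at most $k+1$ values. Choose $u$ whose vector has probability at least $1/(k+1)$. Some $i$ attains the negative minimum $\Phi(t_j,t_{j+1}-t_j)$ in at least $k/n$ of the blocks $j=0,\ldots,k-1$.

Build a history block by block. In those blocks, extend the current history $h$ by some $g$ with $\xi^i_h(g)<\theta\nu^{i,h}(g)$. In the other blocks, choose $g$ with $\xi^i_h(g)\le\nu^{i,h}(g)$. This is possible because both sides sum to one for fixed actions. The resulting history $h^*$ satisfies
$$0<\xi^i(h^*)\le\theta^{k/n}\rho^{i,u}(h^*)\le(k+1)\theta^{k/n}\rho^i(h^*)\le\frac{(k+1)\theta^{k/n}}{w}\,\xi^i(h^*).$$
For large $k$ this is a contradiction. ∎

## 5 Exact Control of Decisions

Theorem 9 controls beliefs only approximately. This does not suffice for mixed strategies, since an arbitrarily small error can break a tie. Even an exact tie leaves open how the agent randomizes. We now solve both problems.

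**Definition 10 (target).** A *target* for an agent is a pair $(\nu,s)\in\mathcal M\times\mathcal P$, with $\nu$ of full support, that satisfies one of the following.

(i) The environment $\nu$ is *indifferent*: there is a function $Z$ with $V^\pi_\nu(ga)=V^\pi_\nu(g)=Z(g)$ for all $\pi,g,a$. In this case put $Z(ga)=Z(g)$.

(ii) The agent is a $\tau$-explorer and $s$ is greedy for $Z=V^{\tilde s}_\nu$.

Let $I_\eta$ be the set of plays with $Z(g_{<t}a)\in[\eta,1-\eta]$ for all $t$ and $a$.

**Theorem 11 (exact control).** *For every agent, every target $(\nu,s)$ for it, and every $\eta\in(0,\frac12)$, there is a prompt $h$ such that*
$$\nu^\pi\big(I_\eta\setminus\operatorname{Ag}(\beta_h,s)\big)\le\eta\qquad\text{for every strategy }\pi.$$
*For finitely many agents and targets, the prompts can be chosen of equal length.*

**Construction idea.** As in [LH15], *heaven* and *hell* are absorbing states with rewards $1$ and $0$. Our hypothesis sends mass to heaven when the agent values an action too little, and to hell when it values the action too much. The desired value includes a bonus for actions that the agent plays less often than $s$ does. A greedy agent can be consistent with this bonus only by playing $s$. The remaining mass is placed so that the agent's predictions track $\nu$. This makes the total mass spent on heaven and hell small.

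*Proof.* Fix a rational $\varepsilon\in(0,\eta^2/6]$.

*The hypothesis.* For each history $h$, put
$$X=\xi_h,\qquad U(g)=X(g)V^\zeta_\xi(hg),\qquad U(ga)=X(g)V^\zeta_\xi(hga).$$
We define an active mass $A$ and masses $H^+,H^-$ in heaven and hell, starting from $A(\emptyset)=1-\varepsilon$ and $H^\pm(\emptyset)=0$. Write $L=X-H^+-H^-$, and define the value errors
$$D(g)=U(g)-H^+(g)-L(g)Z(g),\qquad D(ga)=U(ga)-H^+(g)-L(g)Z(ga).$$
Given the masses at $g$ and an action $a$, proceed as follows.

1. Let $u$ be a sign, from Lemma 1, of
$$d=\varepsilon A(g)\big(s(a|g)-\beta_h(a|g)\big)-D(ga).$$
2. Put $m^\pm=A(g)\max(\pm u,0)$ and $m=m(ga)=m^++m^-$. Set
$$H^\pm(gae)=[\![e=e^\pm]\!]\,\big(H^\pm(g)+m^\pm\big).$$
3. Put $y(e)=(L(g)-m)\nu(e|ga)-L(gae)$. Let $p$ be a distribution supported on $\arg\max_ey(e)$, from Lemma 1. Set
$$A(gae)=(A(g)-m)\,p(e).$$

Programs for each level can be computed from those for the previous level. Hence all these quantities are $O$-estimable, uniformly in $h$. The sum $A+H^++H^-$ is a flow of initial mass $1-\varepsilon$.

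Apply Theorem 9 to these flows divided by $1-\varepsilon$, with $\theta=1-\varepsilon$. It gives an $h$ with $X\ge A+H^++H^-$, and prompts of equal length if there are several agents. Fix this $h$. The residual
$$R=X-A-H^+-H^-=L-A$$
is a flow with $R(\emptyset)=\varepsilon$.

Note that $\sum_ey(e)=0$. Thus $A(gae)>0$ implies $y(e)\ge0$, and so $L(gae)\le L(g)\nu(e|ga)$. By induction, $L(g)\le\nu(g)$ whenever $A(g)>0$. Consequently $A\le\nu$ everywhere.

*Step 1: value errors are bounded.* Mass in heaven or hell stays there under all later actions. Therefore
$$H^+(g)+m^+\le U(ga)\le H^+(g)+L(g)-m^-.$$
If $d>0$ then $m^+=A(g)$, and if $d<0$ then $m^-=A(g)$. Using the definition of $d$, we obtain
$$\begin{aligned}d>0&\ \Longrightarrow\ A(g)(1-Z(ga))-R(g)\le D(ga)<\varepsilon A(g),\\ d<0&\ \Longrightarrow\ -\varepsilon A(g)<D(ga)\le R(g)-A(g)Z(ga).\end{aligned}\tag{4}$$
If $d=0$, then $|D(ga)|\le\varepsilon A(g)$. We claim that at every history
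$$|D(g)|\le\max_a|D(ga)|\le R(g)+\varepsilon A(g).\tag{5}$$
The second inequality follows from the three cases above. For a target of type (i), the first holds because $D(g)$ is an average of the $D(ga)$. For type (ii), both $U(g)$ and $Z(g)$ are obtained from the corresponding action values by
$$\Psi(x)=(1-\tau)\max_ax_a+\frac{\tau}{|\mathcal A|}\sum_ax_a.$$
This map commutes with nondecreasing affine maps and is 1-Lipschitz in the maximum norm, which gives the first inequality.

*Step 2: control is exact at safe histories.* Call $g$ *safe* if $R(g)<\eta A(g)/2$ and $Z(ga)\in[\eta,1-\eta]$ for all $a$. At a safe history, either line of (4) would give $\eta A(g)-R(g)<\varepsilon A(g)$. This is impossible because $\varepsilon\le\eta/2$. Hence $d=0$ for every action, that is,
$$U(ga)=H^+(g)+L(g)Z(ga)+\varepsilon A(g)\big(s(a|g)-\beta_h(a|g)\big).$$

Suppose $\beta_h(\cdot|g)\ne s(\cdot|g)$. Choose $a$ with $\beta_h(a|g)>s(a|g)$ and $a'$ with $\beta_h(a'|g)<s(a'|g)$. Since $s$ plays $a'$, we have $Z(ga')\ge Z(ga)$. Since $A(g)>0$, it follows that $U(ga')>U(ga)$. But the greedy agent plays $a$, a contradiction. At every safe history, therefore,
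$$\beta_h(\cdot|g)=s(\cdot|g),\qquad D(ga)=0\ \text{ for all }a,\qquad D(g)=0.\tag{6}$$

*Step 3: mass is spent only next to unsafe histories.* Let $g$ be safe. Fix $a$ and put $f(e)=(1-\gamma)r(e)+\gamma Z(gae)\in[0,1]$. The Bellman equation for the agent gives
$$U(ga)=H^+(g)+m^++\sum_eL(gae)f(e)+\gamma\sum_eD(gae).$$
The Bellman equation for the target gives $\sum_e\nu(e|ga)f(e)=Z(ga)$. Together with $D(ga)=0$, these yield
$$m^+-mZ(ga)=\sum_ey(e)f(e)-\gamma\sum_eD(gae).$$

At most one of $m^\pm$ is nonzero, so the left side has absolute value at least $\eta m$. Since $\sum_ey(e)=0$, the first sum on the right has absolute value at most $\sum_{y(e)<0}|y(e)|$. If $y(e)<0$, then $A(gae)=0$. In that case $gae$ is unsafe and $|y(e)|\le L(gae)=R(gae)$. Applying (5) and (6) to the second sum, we get
$$\eta\,m(ga)\le\sum_{e:\ gae\text{ unsafe}}\big(2R(gae)+\varepsilon A(gae)\big).\tag{7}$$

*Step 4: control is rarely lost.* Fix $\pi$. Let $S$ consist of the histories all of whose prefixes, including themselves, are safe. Let $B$ consist of the minimal unsafe histories, and let $B_1\subseteq B$ consist of those with $R(g)\ge\eta A(g)/2$. Since $B$ is prefix-free,
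$$\sum_{g\in B}\pi(g)R(g)\le\varepsilon,\qquad\sum_{g\in B}\pi(g)A(g)\le1.$$
By (7) and the definition of $B_1$,
$$\sum_{g\in S}\sum_a\pi(g)\pi(a|g)m(ga)\le\frac{3\varepsilon}{\eta},\qquad\sum_{g\in B_1}\pi(g)A(g)\le\frac{2\varepsilon}{\eta}.$$

For a horizon $T$, let $S_T$ consist of the members of $S$ of length $T$ and the members of $B\setminus B_1$ of length at most $T$. By time $T$, all the initial active mass has been spent, has reached $B_1$, or has reached $S_T$. Hence
$$\sum_{g\in S_T}\nu^\pi(g)\ge\sum_{g\in S_T}\pi(g)A(g)\ge1-\varepsilon-\frac{5\varepsilon}{\eta}\ge1-\eta.$$
So the $\nu^\pi$-probability of reaching $B_1$ by time $T$ is at most $\eta$, for every $T$. A play in $I_\eta$ that avoids $B_1$ is safe forever, and by (6) it lies in $\operatorname{Ag}(\beta_h,s)$. ∎

## 6 Value Estimates

This section relates Definition 5 to advantages, to universal agents, and to indifferent environments.

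**Lemma 12 (bias controls advantage).** *Let $\mu\in\mathcal M$, let $s$ be a strategy, let $W$ be a value estimate, and let $p\in\{1,2\}$. Write $V=V^s_\mu$. Then $\mu^s$-almost surely on $\{\sum_t|b_t|^p<\infty\}$, the sequences $V(g_{<t})-W(g_{<t})$ and $\operatorname{Adv}_t$ lie in $\ell^p$.*

*Proof.* Discounted temporal-difference errors telescope. Hence $V(g_{<t})-W(g_{<t})$ and $V(g_{<t}a_t)-W(g_{<t})$ both have the form $\sum_{k\ge0}\gamma^k\mathbb E[b_{t+k}\mid\mathcal F]$, where $\mathcal F$ is generated by $g_{<t}$ or by $g_{<t}a_t$ respectively. By Jensen's inequality, the $p$-th power of the absolute value is at most
$$(1-\gamma)^{1-p}\sum_k\gamma^k\,\mathbb E\big[|b_{t+k}|^p\mid\mathcal F\big].$$

Let $T$ be the first $t$ with $\sum_{j<t}|b_j|^p>M$. The event $t<T$ is determined by $g_{<t}$, and $\sum_{t<T}|b_{t+k}|^p\le M+k+1$. For each of the two sequences, the sum of $p$-th powers over $t<T$ therefore has finite expectation. Let $M$ range over the integers. Finally, $\operatorname{Adv}_t$ is the difference of the two sequences. ∎

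The next lemma refines the standard argument for on-policy convergence [Hut05].

**Lemma 13 (agents' own values fit).** *Let $(\xi,\zeta,\beta)$ be a universal agent and $W=V^\zeta_\xi$. For every $\mu\in\mathcal M$, we have $\sum_tc_t<\infty$ almost surely under $\mu^\beta$. If $\mu$ is interior, then $W$ fits almost surely.*

*Proof.* Full support of $\xi$ gives $0<W<1$. For both kinds of universal agent, $\xi^\zeta\ge w\mu^\beta$ for some $w>0$. Define the squared Hellinger distances
$$\varphi=\sum_e\big(\sqrt{\mu(e|ga)}-\sqrt{\xi(e|ga)}\big)^2,\qquad\psi=\sum_{a'}\big(\sqrt{\beta(a'|g)}-\sqrt{\zeta(a'|g)}\big)^2.$$
Each is at most the corresponding relative entropy. The chain rule gives $\mathbb E\sum_t(\varphi_t+\psi_t)\le\ln(1/w)$.

An action $a$ played by $\beta$ maximizes $V^\zeta_\xi(ga)$. The non-maximizers have $\beta$-probability zero, and hence $\zeta$-probability at most $\psi$. Thus
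$$0\le\sum_e\xi(e|ga)z(e)=V^\zeta_\xi(ga)-V^\zeta_\xi(g)\le\psi.$$
Use $\mu-\xi=2\sqrt\mu(\sqrt\mu-\sqrt\xi)-(\sqrt\mu-\sqrt\xi)^2$ and Cauchy–Schwarz to get
$$|b|\le2\sqrt{v\varphi}+\varphi+\psi.$$
So either $|b|\le4\sqrt{v\varphi}$ or $|b|\le2(\varphi+\psi)$. In both cases $c\le16\varphi+2\psi$, which proves the first claim.

Since $b^2\le2c$, Lemma 12 gives $W(g_{<t})-V^\beta_\mu(g_{<t})\to0$ almost surely. If $\mu$ is interior, then $V^\beta_\mu(g_{<t})\in[\kappa,1-\kappa]$, and the second claim follows. ∎

For noisy environments, Lemma 12 has a converse. The true value function need not fit, because continuation values can cancel the noise in the current reward. When this happens we postpone the bias to a later round, much as promised continuation payoffs are used in [APS90].

**Lemma 14 (square-summable advantages suffice).** *Let $\mu\in\mathcal M$ be noisy and $s\in\mathcal P$. There is a value estimate that fits $\mu^s$-almost every play with $\sum_t\operatorname{Adv}_t^2<\infty$.*

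*Proof.* Let $V=\operatorname{clip}_{[\kappa,1-\kappa]}V^s_\mu$. Clipping changes nothing where $\mu(g)>0$. Let $z_V$ be the temporal-difference error of $V$, whose bias at such histories is $\operatorname{Adv}(ga)$. Put $\delta=(1-\gamma)\kappa/4$. At each $(g,a)$ define
$$\chi(e)=[\![r(e)=1]\!]\operatorname{clip}_{[0,1]}\big(2-|z_V(e)|/\delta\big),\qquad q=\sum_e\mu(e|ga)\chi(e).$$
Set $P(\emptyset)=0$ and
$$P(gae)=\operatorname{clip}_{[-\kappa/2,\kappa/2]}\left(\frac{\chi(e)\big(P(g)-\operatorname{Adv}(ga)\big)}{\gamma\max(q,\kappa/2)}\right).$$
Then $W=V+P$ is a value estimate with values in $[\kappa/2,1-\kappa/2]$.

If $\chi(e)>0$, then
$$2\delta>z_V(e)=(1-\gamma)(1-V(g))+\gamma\big(V(gae)-V(g)\big).$$
The first term on the right is at least $4\delta$, so $V(gae)<V(g)-2\delta$. Among any $k=\lceil1/(2\delta)\rceil$ consecutive rounds, one therefore has $\chi=0$ and resets $P$ to zero. It follows that
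$$|P(g_{<t})|\le C\sum_{j=1}^k|\operatorname{Adv}_{t-j}|\qquad(t>k),$$
where $C$ depends only on $\gamma$ and $\kappa$.

Consider a play with square-summable advantages whose prefixes have positive probability. Then $x_t=P(g_{<t})-\operatorname{Adv}_t$ is square-summable. For large $t$, the clipping of $P$ is inactive for every next percept, and the error $z$ of $W$ satisfies $|z-z_V|\le\delta/2$. The bias of $W$ is then
$$b_t=-x_t\left(1-\frac{q_t}{\max(q_t,\kappa/2)}\right).$$
If $q_t\ge\kappa/2$, this is zero. Otherwise the percepts with $|z_V|>\delta$ have probability at least $\kappa/2$, so $v_t\ge\kappa\delta^2/8$. In both cases $c_t\le8x_t^2/(\kappa\delta^2)$, which is summable. ∎

We now turn a value estimate into an indifferent environment that the data do not refute.

**Lemma 15 (an indifferent explanation).** *For every $\mu\in\mathcal M$ and value estimate $W$, there is an indifferent $\nu\in\mathcal M$ of full support, with value $Z$, that has the following property. For every strategy $s$ and $\mu^s$-almost every play in $\operatorname{Fit}_\mu(W)$, the sequences*
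$$\nu(g_{<t})/\mu(g_{<t}),\qquad Z(g_{<t}),\qquad1-Z(g_{<t})$$
*are bounded away from zero.*

*Proof.* First we remove most of the bias by tilting. At $(g,a)$ put
$$\lambda=\frac{b}{v+4|b|+2^{-|g|}},\qquad x(e)=-\lambda(z(e)-b),\qquad\hat\mu(e|ga)=\mu(e|ga)(1+x(e)).$$
The range of $z$ has length at most one, so $|x|\le\frac14$. Under $\mu(\cdot|ga)$, the variable $x$ has mean zero and variance at most $\lambda^2v\le c$. In particular $\hat\mu(\cdot|ga)$ is a probability distribution. The remaining bias is
$$\hat b=\sum_e\hat\mu(e|ga)z(e)=b\,\frac{4|b|+b^2+2^{-|g|}}{v+4|b|+2^{-|g|}},\qquad\text{so}\quad|\hat b|\le5c+2^{-|g|}.$$

Next we cancel $\hat b$ using heaven and hell. Put
$$k^+=\frac{\max(-\hat b,0)}{1-W(g)+|\hat b|},\qquad k^-=\frac{\max(\hat b,0)}{W(g)+|\hat b|},\qquad k=k^++k^-<1.$$
These satisfy
$$(1-k)(W(g)+\hat b)+k^+=W(g).\tag{8}$$
Starting from $N(\emptyset)=1$ and $K^\pm(\emptyset)=0$, define
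$$N(gae)=N(g)(1-k)\hat\mu(e|ga),\qquad K^\pm(gae)=[\![e=e^\pm]\!]\big(K^\pm(g)+k^\pm N(g)\big).$$
Let $\rho(g)=|\mathcal E|^{-|g|}$, and let $\bar r$ be the mean of $r$ over $\mathcal E$. Set
$$\nu=\tfrac12(N+K^++K^-+\rho),\qquad Y=\tfrac12(NW+K^++\bar r\rho).$$
Then $\nu\in\mathcal M$ has full support. By (8), for every action $a$,
$$Y(g)=\sum_e\big[(1-\gamma)r(e)\nu(gae)+\gamma Y(gae)\big].$$
Thus $Z=Y/\nu$ is a bounded solution of (1) for every strategy, and $\nu$ is indifferent.

Under $\mu^s$ we have
$$\frac{N(g_{<t})}{\mu(g_{<t})}=\prod_{j<t}(1-k_j)\big(1+x_j(e_j)\big).$$
On $\operatorname{Fit}_\mu(W)$, the sum $\sum_jk_j$ is finite. The $x_j(e_j)$ are bounded martingale differences whose conditional variances are summable on this event. Hence $\sum_jx_j(e_j)$ and $\sum_jx_j(e_j)^2$ converge almost surely there, and the product has a positive limit. So $N/\mu$, and with it $\nu/\mu$, is bounded away from zero.

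The ratio $\nu(g_{<t})/\mu(g_{<t})$ is a nonnegative supermartingale, so it is almost surely bounded above. Thus $N/\nu$ is bounded away from zero almost surely on $\operatorname{Fit}_\mu(W)$. The proof is completed by
$$Z\ge\frac{NW}{2\nu},\qquad1-Z\ge\frac{N(1-W)}{2\nu}.\qquad∎$$

## 7 Bayesian Play in Unknown Games

**Theorem 16 (reproduction on fitted plays).** *Let $\beta$ be a universal agent, $\mu\in\mathcal M$, $s\in\mathcal P$, and $W$ a value estimate. There are prompts $h_k$ with*
$$\mu^s\big(\operatorname{Fit}_\mu(W)\setminus\operatorname{Ag}(\beta_{h_k},s)\big)\longrightarrow0.$$

*Proof.* Take $\nu$ from Lemma 15. Apply Theorem 11 to the target $(\nu,s)$ with a sequence $\eta_k\to0$, obtaining prompts $h_k$.

Let $G_j$ be the set of plays in $I_{1/j}$ on which $\mu(g_{<t})\le j\nu(g_{<t})$ for all $t$. The inequality $\mu^s(E\cap G_j)\le j\nu^s(E)$ holds for cylinders $E$, and hence for all measurable $E$. Once $\eta_k\le1/j$, Theorem 11 gives
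$$\mu^s\big(G_j\setminus\operatorname{Ag}(\beta_{h_k},s)\big)\le j\eta_k.$$
By Lemma 15, the increasing sets $G_j$ cover $\operatorname{Fit}_\mu(W)$ up to a null set. Let $k\to\infty$ and then $j\to\infty$. ∎

*Proof of Theorem 6.* Let $\xi',\zeta'$ belong to $\beta'$, and put $W=V^{\zeta'}_{\xi'}$. Let $J$ be the set of plays on which $W$ is bounded away from $0$ and $1$. By Lemma 13, $J=\operatorname{Fit}_{\xi'}(W)$ up to a $(\xi')^{\beta'}$-null set. Theorem 16, applied to the environment $\xi'$ and the strategy $\beta'$, gives prompts with
$$(\xi')^{\beta'}\big(J\setminus\operatorname{Ag}(\beta_{h_k},\beta')\big)\to0.$$
Now let $\mu\in\mathcal M$ be interior. Dominance gives $\mu^{\beta'}\le(\xi')^{\beta'}/w$ for some $w>0$, and Lemma 13 gives $\mu^{\beta'}(J)=1$. ∎

*Proof of Theorem 7.* Write $\mu_i=\sigma^s_i$.

(a)⇒(b). Choose prompts with agreement probability at least $1-\varepsilon$. The prompted agent $(\beta_i)_{h_i}$ is universal. By Lemma 13, its value estimate fits almost surely when it acts in $\mu_i$. By (2), this estimate fits $\mu_i^{s_i}$-almost every play on which the agent agrees with $s_i$.

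(b)⇒(a). For each $i$, choose a value estimate that fits with probability at least $1-\varepsilon/(2n)$. Theorem 16 gives a prompt for which player $i$ disagrees with $s_i$ with $\mu_i^{s_i}$-probability at most $\varepsilon/n$. These laws are the marginals of $\sigma^s$, so a union bound applies.

Finally, (b)⇒(c) follows from Lemma 12. For noisy games, (c)⇒(b) follows from Lemma 14. ∎

*Proof of Theorem 8.* Let $E$ be a law of $\beta$, and let $s$ be any prompted profile of universal agents. By Lemma 13, $s$ satisfies (b), so $\beta$ reproduces $s$. By (2), $\sigma^s(E)\ge1-\varepsilon$ for every $\varepsilon>0$. This proves the first statement.

Now let $\sigma$ be noisy. For $s\in\mathcal P^n$, let $G_s$ be the event that all advantages under $s$ are square-summable. If $E$ is a law, Lemma 14 and Theorem 16 give prompts for which $\sigma^s(G_s\setminus\operatorname{Ag})$ is arbitrarily small. Equation (2) gives $\sigma^s(\operatorname{Ag}\setminus E)=0$. Hence $\sigma^s(G_s\setminus E)=0$.

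Conversely, suppose $\sigma^s(G_s\setminus E)=0$ for all $s$. For $s=\beta_h$, Lemmas 12 and 13 give $\sigma^s(G_s)=1$. So $E$ is a law. ∎

**Corollary 17 (every equilibrium).** *In a computable interior game, every profile of universal agents reproduces every $s\in\mathcal P^n$ whose advantages are almost surely absolutely summable. This includes every Nash equilibrium in $\mathcal P^n$.*

*Proof.* For each player take $W$ to be her true value function, clipped to $[\kappa,1-\kappa]$. Then $c_t\le|\operatorname{Adv}_t|$ almost surely, so (b) holds. In a Nash equilibrium, every action played at a history of positive probability has advantage zero. ∎

Such equilibria exist in every computable game [WHLT25, Thm. 19].

## 8 Convergence for Exploring Players

The condition in Theorem 7 concerns only actions that are played, so it also admits profiles that are not equilibria. Exploration excludes these. It also lets prompts occur spontaneously during play.

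A $\tau$-explorer exists for every dominant $\xi$. To see this, replace the first equation in (1) by $V(g)=\Psi(V(g\,\cdot))$, with $\Psi$ as in Section 5. The solution is $O$-estimable by value iteration, and Lemma 1 selects a greedy $\beta$.

Call $\tilde s$ a *$\tau$-equilibrium* if each $\tilde s_i$ is a best response among strategies of the form $\tilde\pi$. These are the Nash equilibria of the game perturbed by uniform trembles. A *repeated game with full support* is one in which the joint percept distribution depends only on the current joint action and gives every joint percept positive probability. An event is *shift-invariant* if deleting the first round of a play never changes whether it occurs.

**Theorem 18 (convergence and its converse).** *Let $\beta$ be any profile of $\tau$-explorers in a computable repeated game $\sigma$ with full support. No prompts are supplied.*

*(a) For each $i$, with $\mu_i=\sigma_i^{\tilde\beta}$, almost surely*
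$$\sup_\pi V^{\tilde\pi}_{\mu_i}(g_{<t})-V^{\tilde\beta_i}_{\mu_i}(g_{<t})\to0.$$

*(b) Let $\tilde s$ be a $\tau$-equilibrium with $s\in\mathcal P^n$. With positive probability there is a round from which all players follow $\tilde s$ exactly, started afresh, forever.*

*(c) If $\beta'$ is another profile of $\tau$-explorers, then $\sigma^{\tilde\beta}$ and $\sigma^{\tilde\beta'}$ have the same shift-invariant null events.*

Part (a) is the usual consequence of merging and exploration; compare [KL93, KiL26]. Parts (b) and (c) are the new statements.

*Proof.* (a) Drop the index $i$. The Blackwell–Dubins theorem [BD62] says that if $P\ll Q$, their conditional laws given the past merge in total variation, $P$-almost surely. It applies to $\mu^{\tilde\beta}\ll\xi^{\tilde\beta}$. The explorer gives the actions of any continuation $g'$ probability at least $(\tau/|\mathcal A|)^{|g'|}$. Hence, almost surely,
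$$\xi_{g_{<t}}(g')-\mu_{g_{<t}}(g')\to0\qquad\text{for every }g'.\tag{9}$$
By discounting, the difference between values in $\xi$ and in $\mu$ tends to zero uniformly over strategies. Since $\tilde\beta$ is optimal in $\xi$ among strategies $\tilde\pi$, the claim follows.

For (b) and (c), observe that prompts of equal length form a joint history $h$. This history has positive probability under $\sigma^{\tilde\beta}$, and the law of play after it is $\sigma^{\tilde\beta_h}$.

(b) In $\nu_i=\sigma_i^{\tilde s}$, all conditional percept probabilities are at least some $\kappa>0$. Every private history is reached under $\tilde s$. So $s_i$ is greedy for $V^{\tilde s_i}_{\nu_i}$, since otherwise a change at one history would be profitable. Thus $(\nu_i,s_i)$ is a target of type (ii), and its values lie in $[\kappa,1-\kappa]$. Apply Theorem 11 with $\pi=\tilde s_i$ and $\eta<\min(\kappa,1/n)$. It gives prompts of equal length after which all players agree with $s$ with probability at least $1-n\eta>0$.

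(c) Let $E$ be shift-invariant with $\sigma^{\tilde\beta'}(E)>0$, and put $\mu_i'=\sigma_i^{\tilde\beta'}$. The pair $(\xi_i',\beta_i')$ is a target of type (ii) for $\beta_i$. Its action values always lie in $(0,1)$. By (9), $\xi_i'$ almost surely eventually gives each of $e^\pm$ probability at least $\kappa/2$ after every action. Hence the $\sigma^{\tilde\beta'}$-probability that player $i$'s play lies in $I_\eta$ tends to one as $\eta\to0$.

Choose $w>0$ with $\mu_i'\le\xi_i'/w$ for all $i$. Theorem 11 gives prompts of equal length for which player $i$'s probability of disagreement within $I_\eta$ is at most $\eta/w$. For small $\eta$, therefore,
$$\sigma^{\tilde\beta'}\big(E\cap\operatorname{Ag}(\tilde\beta_h,\tilde\beta')\big)>0.$$
By (2), $\sigma^{\tilde\beta_h}(E)>0$. Shift-invariance now gives $\sigma^{\tilde\beta}(E)>0$. Exchange $\beta$ and $\beta'$ for the converse. ∎

**Coordination example.** In a symmetric two-action pure coordination game with full-support signals, uniform mixing is a $\tau$-equilibrium. Stochastic fictitious play avoids unstable mixed equilibria of this kind almost surely [BH99]. Reflective explorers settle on it exactly with positive probability, whatever their priors.

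## 9 Impossibility Results

**Dependence on the prior.** Leike and Hutter [LH15] rule out an invariance theorem that would bound the effect of the prior on an agent's performance from the empty history. Theorem 6 makes no such claim. It corresponds instead to the fact that one universal machine can emulate another after reading a finite prefix. A prompt includes actions, and a non-exploring agent need not have chosen those actions itself. Our proof gives no bound on the length of a prompt.

**Interiority is needed in Corollary 17.** Let $\mu$ always return $e^-$, and let $s$ always play $a_0$. All advantages vanish. After any prompt, however, a planner's belief dominates the environment that returns $e^-$ until the first action other than $a_0$, and $e^+$ from then on. Along the unique play of $s$, the planner's subjective value is therefore bounded away from zero. If it agreed with $s$ forever, Lemmas 12 and 13 would force that value to zero. So no planner reproduces $s$.

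**The exponent depends on noise.** In a deterministic interior environment, $v=b^2$ and so $c\ge|b|/2$. Theorem 7, Lemma 12 with $p=1$, and Corollary 17 then show that a strategy is reproducible exactly when $\sum_t|\operatorname{Adv}_t|<\infty$ almost surely. The cost in (3) covers both this case and the noisy case.

## 10 An Application to Self-Prediction

Catt et al. [CGH+23] propose to replace planning by prediction of one's own actions. Their convergence argument uses an off-policy assumption that [WHLT25, §10] leaves unaddressed. Our theorems give a different comparison, which needs no such assumption.

**Corollary 19 (planning and self-prediction).** *Every self-predictor can be prompted to act as any given planner, and every planner as any given self-predictor, in the sense of Theorem 6. In a computable interior game, replacing some planners by self-predictors leaves the laws of play unchanged.*

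*Proof.* Both kinds are universal agents, so Theorems 6 and 8 apply. ∎

The reason is visible in (6). For an indifferent target, all actions have the same value at every safe history. The self-model's predictions at those histories then have no effect on values.

## 11 Conclusion

For a fixed reflective oracle and interior environments, differences of prior, of tie-breaking, and between planning and self-prediction can all be absorbed into a finite history. What all universal agents have in common is one summability condition on their realized play, and this condition is also sufficient. With exploration in repeated games of full support, the players approach equilibrium, and no dominant prior excludes any computable equilibrium of the perturbed game.

**Future work.** We do not know whether Theorem 6 extends to environments that are not interior, or how long prompts must be for particular priors. Our construction also uses uncertainty about rewards. A player who knows the game has no hypotheses offering heaven or hell, so characterizing play in the known repeated games of [KL93] requires a further argument.
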